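# Belief maximization beyond two types of ties: a sharp GHS inequality for Potts models with $2^m+1$ labels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when confirming the type of a few social ties has diminishing returns on the inferred types of the others. Zhuang et al. (2012) proved submodularity for a local belief score with two labels. It was later proved for exact marginals, again with two labels. We consider $q$ labels with attractive Potts correlations, where one label is the target and the others are equally likely a priori. When $q-1$ is a power of two, in particular for three labels, we prove that the exact marginal of the target is submodular in the set of ties confirmed to have that label, provided the target has prior probability at least $1/2$ at every node. This holds on every graph and at every coupling strength, and $1/2$ cannot be lowered. The result follows from a Griffiths–Hurst–Sherman (GHS) inequality for these Potts models in external fields of at least $\log(q-1)$. For arbitrary $q$ we prove the same conclusions under a stronger condition, which depends on the couplings at each node. In both cases greedy selection with exact marginals attains a $1-1/e$ fraction of the optimal gain.

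**Keywords** Social ties · Active learning · Submodularity · Potts model · GHS inequality

## 1 Introduction

A factor graph for social ties has one node for each relationship, and its correlation factors encourage related nodes to take the same label. Confirming one label then changes the inferred labels of many others. Belief-Maximization Selection (BMS), introduced by Zhuang et al. (2012), looks for the relationships whose confirmation would raise the total belief in a given label the most. The main theorem on BMS (their Theorem 2) says that this objective is submodular for two labels, on the nodes whose belief already leans toward the given label.

That theorem concerns a local score, which reacts only to labeled neighbors. Lynn and Lee (2018) and Bresler et al. (2019) proved submodularity for the exact marginals of an attractive binary model whose priors all lean the same way. Both proofs use the inequality of Griffiths, Hurst and Sherman (1970) for the Ising model. We know of no corresponding result for exact marginals on general graphs with three or more labels.

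**Motivating example** Suppose that ties are labeled "colleague", "friend" or "family", and that we want to find colleagues. One might expect diminishing returns whenever "colleague" is the most likely label. This is false. With prior $(0.4,0.3,0.3)$, two confirmations on a path of three nodes can be worth more to the middle node together than the sum of their separate effects (Section 5). Nor can we merge the other two labels and apply the binary theorem: on a graph with cycles, merging them creates interactions among three or more nodes.

**Results** We use attractive Potts correlations throughout, and assume that the $q-1$ non-target labels are equally likely a priori at each node.

- *A majority prior suffices when $q-1$ is a power of two.* If the target has prior probability at least $1/2$ at every node, the GHS inequality holds and every exact marginal of the target is submodular (Theorem 2). The graph and the coupling strengths are unrestricted. The case $q=2$ contains the earlier theorems. The cases $q=3,5,9,\dots$ are new.
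- *A stronger prior suffices for every $q$.* Theorem 3 gives an explicit condition at each node. It tends to the majority condition as the couplings at that node tend to zero. On graphs of maximum degree $\Delta$, it holds at all coupling strengths if the prior odds against the target are at most $(q-1)^{-\Delta/2}$.
- *The hypotheses on the prior are needed.* For no $q$ can $1/2$ be replaced by a smaller constant, and the equal-share assumption cannot be dropped from Theorem 2 (Section 5).

We do not determine whether the majority condition alone suffices for the remaining values of $q$.

**Organization** Section 2 sets up the problem and outlines the argument. Section 3 proves two comparison lemmas. Section 4 proves the main theorems, and Section 5 gives the counterexamples. Sections 6 and 7 cover related work and open questions.

## 2 Overview

### 2.1 Problem formulation

Let $G=(V,E)$ be a finite simple graph whose nodes are relationships and whose edges are correlation factors. The label set is $\mathcal Y=\{\star\}\cup\Gamma$, where $\star$ is the target. Put $q=|\mathcal Y|\ge2$ and $n=|\Gamma|=q-1$. For a labeling $y$, let $T_v=\mathbf 1[y_v\ne\star]$.

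**Definition 1 (Potts factor graph)** Given couplings $J_e>0$ and prior odds $z_v>0$, put $\mu_v=z_v/n$ and

$$p(y)=\frac1Z\prod_{v\in V}\mu_v^{T_v}\prod_{uv\in E}e^{J_{uv}\mathbf 1[y_u=y_v]}. \tag{1}$$

The target has prior probability $1/(1+z_v)$ at $v$, so the *majority condition* is $z_v\le1$ for all $v$. In physical terms, the external field $h_v=-\log\mu_v$ is at least $\log(q-1)$.

We write $\mu^K=\prod_{v\in K}\mu_v$. The set of edges inside $K$ is $E(K)$, and the set of edges between disjoint sets $K$ and $L$ is $E(K,L)$. Let $F_k=p(T_k=1)$ and $\partial_k=z_k\,\partial/\partial z_k$. Then

$$\partial_k\log Z=F_k,\qquad \partial_jF_i=\operatorname{Cov}(T_i,T_j).$$

**Definition 2 (GHS property)** The model has the GHS property if, for all $i,j,k\in V$, not necessarily distinct,

$$\operatorname{Cov}(T_i,T_j)\ge0\quad\text{and}\quad\partial_k\operatorname{Cov}(T_i,T_j)\ge0 .$$

The second inequality says that $\partial^2p(y_i=\star)/\partial h_j\partial h_k\le0$.

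**Problem 1 (Exact belief maximization)** Given weights $\pi_i\ge0$ and a budget $b$, choose $A\subset V$ with $|A|\le b$ to maximize

$$Q(A)=\sum_{i\in V}\pi_i\,p_i(A),\qquad p_i(A)=p(y_i=\star\mid y_v=\star\text{ for all }v\in A).$$

As in positive-oriented BMS, the selected nodes are treated as confirmed to have the target label. Conditioning in this way is the same as setting $z_v=0$ on $A$.

### 2.2 Our approach

We write the covariance as a nonnegative combination of products of ratios $M/Z$, and show that each ratio is nondecreasing in every $z_k$.

To do so we take two independent labelings and expose a cluster on which they disagree. In the classical binary argument, the rest of the graph is then an Ising model on a subgraph. With more labels, the exposed cluster still acts on its neighbors: an exposed node carrying the pair $\{\star,x\}$ attracts them to $\star$ and to $x$, each with half of the original coupling.

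The main step is to show that these half couplings help the target no more than the original nodes did (Lemma 1). This step uses the majority condition. The coefficients of the combination are nonnegative by a character computation on $\Gamma=\mathbb F_2^m$, which is the only place where we need $q-1$ to be a power of two.

## 3 Cluster representation and comparison of models

Expand each edge factor in (1) as $1+(e^{J_{uv}}-1)\mathbf 1[y_u=y_v]$. This gives the random-cluster representation (Fortuin and Kasteleyn 1972; Edwards and Sokal 1988):

$$Z=\sum_{\omega\subset E}\ \prod_{e\in\omega}(e^{J_e}-1)\prod_K\bigl(1+r(K)\bigr),\qquad r(K)=n\mu^K .$$

Here $K$ runs over the clusters, that is, the components of $(V,\omega)$. Let $\nu$ be the corresponding law of $\omega$, and let $K_v$ be the cluster of $v$. Given $\omega$, the clusters are labeled independently. Cluster $K$ receives $\star$ with probability $1/(1+r(K))$, and otherwise a uniform label from $\Gamma$.

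Assume the majority condition. Then $\mu_v\le1/n$, so

$$r(K)\le1,\qquad r(K')\le r(K)\,n^{-|K'\setminus K|}\quad(K\subset K'). \tag{2}$$

In particular,

$$F_k=\mathbb E_\nu\frac{r(K_k)}{1+r(K_k)}\le\frac12 . \tag{3}$$

For $e=uv\notin\omega$, call $\nu(\omega\cup\{e\})/\nu(\omega)$ the *odds of $e$ at $\omega$*. The odds equal $e^{J_e}-1$ if $K_u=K_v$. Otherwise they equal

$$(e^{J_e}-1)\,\phi\bigl(r(K_u),r(K_v)\bigr),\qquad \phi(\alpha,\beta)=\frac{1+\alpha\beta/n}{(1+\alpha)(1+\beta)}. \tag{4}$$

On $[0,1]^2$ the function $\phi$ is at most $1$ and nonincreasing in each argument. So the odds are nondecreasing in $\omega$.

We use two standard facts about strictly positive laws on the subsets of a finite set (Holley 1974; Fortuin et al. 1971; see Georgii et al. 2001, Section 4).

- *Holley's criterion.* Suppose that for all $\hat\omega\subset\omega$ and $e\notin\omega$, the $\hat\nu$-odds of $e$ at $\hat\omega$ are at most the $\nu$-odds of $e$ at $\omega$. Then the two laws can be coupled so that $\hat\omega\subset\omega$.
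- *FKG inequality.* If the odds under $\nu$ are nondecreasing in $\omega$, then increasing functions are nonnegatively correlated under $\nu$.

**Half couplings** Let $R,D\subset V$ be disjoint. For $\omega\subset E(R)\cup E(R,D)$, let $K$ run over the components of $(R,\omega\cap E(R))$. Let $I(K)$ be the set of nodes of $D$ joined to $K$ by an edge of $\omega$. Define

$$\hat Z_{R,D}=\sum_{\omega}\ \prod_{e\in\omega\cap E(R)}(e^{J_e}-1)\prod_{e\in\omega\cap E(R,D)}(e^{J_e/2}-1)\prod_K\bigl(1+\hat r(K)\bigr), \tag{5}$$

where $\hat r(K)=r(K)\,n^{-|I(K)|}$. This depends on $z$ only through the coordinates in $R$.

**Lemma 1** *For every $q\ge2$, under the majority condition, $\partial_k\log\hat Z_{R,D}\ge F_k$ for all $k\in R$.*

*Proof* Let $\hat\nu$ be the law with the weights in (5). Condition $\nu$ on any state of the edges outside $E(R)\cup E(R,D)$. We check Holley's criterion for $\hat\nu$ and this conditional law.

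Take $\hat\omega\subset\omega$, where $\omega$ includes the fixed edges. For $v\in R$, let $\hat K_v$ be its component for $\hat\omega$ in the sense of (5), and write $\hat r_v=\hat r(\hat K_v)$. The cluster $K_v$ of $\omega$ contains $\hat K_v\cup I(\hat K_v)$. By (2),

$$r(K_v)\le\hat r_v\le1. \tag{6}$$

Let $e\notin\omega$. Merging components or adding an attachment cannot increase $\hat r$, so the $\hat\nu$-odds of $e$ are at most $e^{J_e}-1$. This settles the case in which $\omega$ connects the endpoints of $e$. Suppose that it does not.

If $e=uv\in E(R)$, then $\hat K_u\ne\hat K_v$ and $I(\hat K_u)\cap I(\hat K_v)=\emptyset$. The merged component has $\hat r=\hat r_u\hat r_v/n$. Hence the $\hat\nu$-odds are $(e^{J_e}-1)\phi(\hat r_u,\hat r_v)$, which is at most (4) by (6).

If $e=uv$ with $u\in D$ and $v\in R$, then $u\notin I(\hat K_v)$. The $\hat\nu$-odds are

$$(e^{J_e/2}-1)\frac{1+\hat r_v/n}{1+\hat r_v}=2(e^{J_e/2}-1)\,\phi(1,\hat r_v)\le(e^{J_e}-1)\,\phi\bigl(r(K_u),r(K_v)\bigr).$$

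Here we used $2(e^{J_e/2}-1)\le e^{J_e}-1$, $r(K_u)\le1$ and (6).

So there is a coupling with $\hat\omega\subset\omega$, and (6) holds in it. Averaging over the fixed edges gives

$$\partial_k\log\hat Z_{R,D}=\mathbb E_{\hat\nu}\frac{\hat r_k}{1+\hat r_k}\ge\mathbb E_\nu\frac{r(K_k)}{1+r(K_k)}=F_k .\qquad\square$$

**Deleting an edge** The next lemma is needed only for Theorem 3. For an edge $e=uv$ put

$$t_e=e^{-J_e},\qquad \rho_e=\sqrt{t_e+\frac{1-t_e}{n}},\qquad w_e=t_e+(1-t_e)\mathbf 1[y_u=y_v].$$

Thus $w_e$ is the edge factor of (1) divided by $e^{J_e}$, and $t_e\le\rho_e^2\le\rho_e\le1$.

**Lemma 2** *Form a new model by deleting $e=uv$ and replacing $z_u,z_v$ by $z_u/\rho_e,\ z_v\rho_e$. If the new model satisfies the majority condition, its marginals $F'_k$ satisfy $F'_k\ge F_k$ for all $k$.*

*Proof* Drop the subscript $e$, and take all expectations in the new model. The old model is the new one reweighted by $\psi=w\rho^{T_u-T_v}$. Let $\bar\psi(\omega)=\mathbb E[\psi\mid\omega]$.

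If $K_u=K_v$, then $\psi=1$. Otherwise $T_u$ and $T_v$ are conditionally independent, with odds $\alpha=r(K_u)$ and $\beta=r(K_v)$ in $[0,1]$. For $(T_u,T_v)=(0,0),(1,0),(0,1),(1,1)$, the conditional means of $\psi$ are $1,\ t\rho,\ t/\rho,\ \rho^2$. All four are at most $1$. Moreover,

$$t/\rho+\alpha\rho^2\le1+\alpha t\rho,\qquad t\rho+\beta\rho^2\le1+\beta t/\rho . \tag{7}$$

Indeed, both inequalities are affine in their parameter and hold at $0$. At $1$ their slacks are $(1-\rho^2)(1-t/\rho)$ and $(1-\rho^2)(1+t/\rho)$.

By (7), the conditional mean of $\psi$ given $T_v=1$ is at most that given $T_v=0$, and likewise for $T_u$. This has two consequences.

First, $\bar\psi$ is nonincreasing in $\alpha$ and $\beta$. It is also at most $1$, so by (2) it is an increasing function of $\omega$.

Second, $\mathbb E[\psi T_k\mid\omega]\le\bar\psi\,\mathbb E[T_k\mid\omega]$. This is because, given $\omega$, the variable $T_k$ equals $T_u$, equals $T_v$, or is independent of $\psi$.

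Since $\mathbb E[T_k\mid\omega]$ is decreasing in $\omega$, the FKG inequality gives $F_k=\mathbb E[\psi T_k]/\mathbb E\psi\le\mathbb E T_k=F'_k$. $\square$

## 4 Actively selecting relationships

### 4.1 The binary baseline

In the proof of Zhuang et al. (2012), a node starts with odds at most $1$ against the target, and each confirmed neighbor multiplies these odds by a fixed factor at most $1$. The resulting belief is the exact marginal of the center of a star in (1), with $q=2$. Their theorem therefore corresponds to binary stars under the majority condition. Lynn and Lee (2018) and Bresler et al. (2019) cover all binary models (1) under that condition.

### 4.2 Greedy selection

Start with $A=\emptyset$, and $b$ times add a node that maximizes $Q(A\cup\{v\})$.

**Definition 3 (Submodular)** A set function $f$ is submodular if $f(A\cup\{j\})-f(A)$ does not increase when $A$ is enlarged within $V\setminus\{j\}$.

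**Theorem 1 (Nemhauser et al. 1978)** *If $f$ is nondecreasing and submodular with $f(\emptyset)=0$, then $b$ greedy steps reach at least $(1-1/e)\max_{|A|\le b}f(A)$.*

The following reduction is the argument used in the binary case by Lynn and Lee (2018) and Bresler et al. (2019).

**Lemma 3** *If the GHS property holds at all $z'$ with $0<z'\le z$ coordinatewise, then every $p_i$ is nondecreasing and submodular at $z$.*

*Proof* The function $F_i$ is smooth on the closed box $0\le z'\le z$. On this box, $\partial F_i/\partial z'_j\ge0$, and $\partial^2F_i/\partial z'_j\partial z'_k\ge0$ for $j\ne k$. The gain $p_i(A\cup\{j\})-p_i(A)$ is the integral of $\partial F_i/\partial z'_j$ over $z'_j\in[0,z_j]$, with $z'=0$ on $A$ and $z'=z$ at the remaining nodes. It is nonnegative, and setting a further coordinate to zero cannot increase it. $\square$

### 4.3 Theoretical analysis

Let $y,y'$ be independent samples from (1). Put $s_v=T_v-T'_v$ and $N_v=T_v+T'_v$, so that

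$$2\operatorname{Cov}(T_i,T_j)=\mathbb E[s_is_j].$$

For pairwise disjoint $D,B,W\subset V$, define

$$M_{D,B,W}=(\mu^D)^{1/2}\,\mu^{B\cup W}\,\hat Z_{V\setminus(D\cup B\cup W),\,D}.$$

**Lemma 4** *Suppose $n=2^m$ with $m\ge0$, and fix $i,j\in V$. There are coefficients $c(D,B,W,W')\ge0$, independent of $z$, such that*

$$2Z^2\operatorname{Cov}(T_i,T_j)=\sum_{D,B,W,W'}c(D,B,W,W')\,M_{D,B,W}\,M_{D,B,W'} . \tag{8}$$

*The sum is over disjoint $D,B$ with $i,j\in D$, and over $W,W'\subset V\setminus(D\cup B)$.*

*Proof* **Step 1: exposing a cluster.** Define $a_v,d_v\in\mathbb R^{\mathcal Y}$ by

$$a_v(\ell)=\mathbf 1[y_v=\ell]+\mathbf 1[y'_v=\ell],\qquad d_v(\ell)=\mathbf 1[y_v=\ell]-\mathbf 1[y'_v=\ell].$$

Then $\mathbf 1[y_u=y_v]+\mathbf 1[y'_u=y'_v]=\frac12\langle a_u,a_v\rangle+\frac12\langle d_u,d_v\rangle$. Put $f_{uv}=e^{J_{uv}\langle d_u,d_v\rangle/2}-1$. Expanding $\prod_e(1+f_e)$ gives

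$$2Z^2\operatorname{Cov}(T_i,T_j)=\sum_{H\subset E}\sum_{y,y'}s_is_j\prod_v\mu_v^{N_v}\prod_{uv\in E}e^{J_{uv}\langle a_u,a_v\rangle/2}\prod_{e\in H}f_e .$$

Let $C$ be the component of $i$ in $(V,H)$, and let $O=V\setminus C$. Exchanging $y$ and $y'$ on $C$ preserves every $a_v$, every $N_v$, and every $f_e$ with $e\in H$. If $j\notin C$, it reverses the sign of $s_is_j$, so such $H$ contribute zero.

Also, a nonzero term has $y_u\ne y'_u$ for all $u\in C$. For $u=i$ this is forced by $s_i$. Any other $u\in C$ lies on an edge $e\in H$, and $f_e=0$ if $d_u=0$.

Fix $C\ni i,j$ and sum over $H\cap E(O)$. This restores the original edge factors inside $O$. Across $E(C,O)$ we have $\langle a_u,a_v\rangle=a_u(y_v)+a_u(y'_v)$. The two labelings of $O$ therefore decouple, and

$$2Z^2\operatorname{Cov}(T_i,T_j)=\sum_{C\ni i,j}\ \sum_{\substack{y_C,\,y'_C\\ y_u\ne y'_u\ \forall u\in C}}s_is_j\prod_{u\in C}\mu_u^{N_u}\ \Lambda\,\Omega^2, \tag{9}$$

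where

$$\Lambda=\prod_{uv\in E(C)}e^{J_{uv}\langle a_u,a_v\rangle/2}\sum_{\substack{H\subset E(C)\\(C,H)\text{ connected}}}\ \prod_{e\in H}f_e,$$

$$\Omega=\sum_{y_O}\ \prod_{v\in O}\mu_v^{T_v}\prod_{uv\in E(O)}e^{J_{uv}\mathbf 1[y_u=y_v]}\prod_{\substack{uv\in E\\u\in C,\ v\in O}}e^{J_{uv}a_u(y_v)/2}.$$

**Step 2: positivity inside the cluster.** Identify $\Gamma$ with $\mathbb F_2^m$. Split $C$ into $D=\{u\in C:N_u=1\}$ and $B=\{u\in C:N_u=2\}$. Nonzero terms have $i,j\in D$.

At $u\in D$, the pair $(y_u,y'_u)$ is determined by $s_u\in\{\pm1\}$ and by its non-target label $x_u\in\Gamma$. At $u\in B$, write $(y_u,y'_u)=(x_u,x_u+g_u)$ with $g_u\ne0$.

Fix $D$, $B$ and $g=(g_u)_{u\in B}$. The remaining variables $(s,x)$ range over the whole group $\{\pm1\}^D\times\Gamma^C$. Call a function on this group *positive* if it is a nonnegative combination of characters. Sums and products of positive functions are positive, and so are $e^f$ and $e^f-1$ for positive $f$. The sum of a positive function over the group is nonnegative.

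For $a\in\mathbb R^{\mathcal Y}$ and a character $\chi:\Gamma\to\{\pm1\}$, put $a[\chi]=\sum_{\ell\in\Gamma}a(\ell)\chi(\ell)$. Parseval's identity reads

$$\langle a,a'\rangle=a(\star)a'(\star)+\frac1n\sum_\chi a[\chi]\,a'[\chi].$$

The coordinates of our vectors are as follows.

| | $a_u(\star)$ | $a_u[\chi]$ | $-d_u(\star)$ | $d_u[\chi]$ |
|---|---|---|---|---|
| $u\in D$ | $1$ | $\chi(x_u)$ | $s_u$ | $s_u\chi(x_u)$ |
| $u\in B$ | $0$ | $(1+\chi(g_u))\chi(x_u)$ | $0$ | $(1-\chi(g_u))\chi(x_u)$ |

Every entry is a positive function, because $1\pm\chi(g_u)\ge0$. Hence $\langle a_u,a_v\rangle$ and $\langle d_u,d_v\rangle$ are positive for $u,v\in C$, and so is $s_is_j\Lambda$.

**Step 3: expanding the outside.** For $u\in C$ the vector $a_u$ takes only the values $0$ and $1$. Thus

$$e^{J_{uv}a_u(y_v)/2}=1+(e^{J_{uv}/2}-1)\,a_u(y_v).$$

Put $\tau_e=e^{J_e}-1$ on $E(O)$ and $\tau_e=e^{J_e/2}-1$ on $E(O,C)$. Expand $\Omega$ over $\omega\subset E(O)\cup E(O,C)$, with edge weights $\tau_e$. For a component $K$ of $(O,\omega\cap E(O))$, let $I(K)\subset C$ be the set of nodes joined to $K$ by $\omega$. Summing over the common label of $K$ gives the weight

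$$\mathbf 1[I(K)\subset D]+\mu^KP_K,\qquad P_K=\sum_{\ell\in\Gamma}\ \prod_{u\in I(K)}a_u(\ell).$$

The function $P_K$ is positive. To see this, substitute $a_u(\ell)=\frac1n\sum_\chi a_u[\chi]\chi(\ell)$. The sum over $\ell$ keeps, with a factor $n$, exactly the terms whose characters multiply to $1$.

If $I(K)\subset D$, then $P_K=\sum_\ell\prod_{u\in I(K)}\mathbf 1[x_u=\ell]$, which has mean $n^{1-|I(K)|}$. This mean is the coefficient of the trivial character. So in every case

$$P_K^\circ=P_K-\mathbf 1[I(K)\subset D]\,n^{1-|I(K)|}$$

is positive, and the weight of $K$ equals

$$\mathbf 1[I(K)\subset D]\bigl(1+\hat r(K)\bigr)+\mu^KP_K^\circ .$$

Multiply out over the components. Let $W$ be the union of the components that take the second summand, and let $R=O\setminus W$. A contributing $\omega$ has no edge from $R$ to $W\cup B$. It consists of an arbitrary subset of $E(R)\cup E(R,D)$ and an arbitrary subset of $E(W)\cup E(W,C)$. The first part sums to (5). Therefore

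$$\Omega=\sum_{W\subset O}\Psi_W\,\mu^W\,\hat Z_{O\setminus W,\,D},\qquad \Psi_W=\sum_{\omega\subset E(W)\cup E(W,C)}\ \prod_{e\in\omega}\tau_e\prod_{K}P_K^\circ , \tag{10}$$

where the last product is over the components of $(W,\omega\cap E(W))$. Each $\Psi_W$ is positive and independent of $z$. The other factors in the expansion of $\Omega$ do not depend on $s$, $x$ or $g$.

Substitute (10) for both factors $\Omega$ in (9). This gives (8) with

$$c(D,B,W,W')=\sum_g\sum_{s,x}s_is_j\,\Lambda\,\Psi_W\Psi_{W'}\ge0 .\qquad\square$$

We can now prove the main result.

**Theorem 2** *Let $q=2^m+1$ with $m\ge0$. For every finite graph, all couplings $J_e>0$ and all prior odds $0<z_v\le1$, the model (1) has the GHS property. Every $p_i$, and hence $Q$, is nondecreasing and submodular.*

*Proof* Consider any $M=M_{D,B,W}$ and any node $k$.

- If $k\in D$, then $\partial_k\log M=1/2$.
- If $k\in B\cup W$, then $\partial_k\log M=1$.
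- Otherwise, $\partial_k\log M\ge F_k$ by Lemma 1.

By (3), in all three cases $\partial_k\log M\ge F_k=\partial_k\log Z$. Thus $M/Z>0$ and $\partial_k(M/Z)\ge0$. Dividing (8) by $2Z^2$ shows that both $\operatorname{Cov}(T_i,T_j)$ and $\partial_k\operatorname{Cov}(T_i,T_j)$ are nonnegative.

The majority condition is preserved when $z$ decreases, so Lemma 3 gives the second claim. $\square$

In particular, for these $q$ and a uniform field $h$, the marginal $p(y_i=\star)$ is concave in $h$ on $[\log(q-1),\infty)$.

### 4.4 An arbitrary number of labels

For general $n$ we replace the characters of $\mathbb F_2^m$ by an inequality of Ginibre (1970). Let $x,x'$ be independent and uniform on a finite product of finite cyclic groups, and let $f_1,\dots,f_L$ be real positive definite functions on it. Then, for any choice of signs,

$$\mathbb E\prod_{l=1}^L\bigl(f_l(x)\pm f_l(x')\bigr)\ge0. \tag{11}$$

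**Theorem 3** *Let $q\ge2$ be arbitrary, and suppose that every node $u$ satisfies*

$$z_u\le\prod_{e\ni u}\Bigl(e^{-J_e}+\frac{1-e^{-J_e}}{q-1}\Bigr)^{1/2}. \tag{12}$$

*Then the model (1) has the GHS property, and every $p_i$, and hence $Q$, is nondecreasing and submodular.*

The right side of (12) is $\prod_{e\ni u}\rho_e$. It equals $1$ for $q=2$. In general it is at least $(q-1)^{-\deg(u)/2}$, and also at least $\exp(-\frac12\sum_{e\ni u}J_e)$.

*Proof* Use the edge factors $w_e$, which changes $Z$ only by a constant. Identify $\Gamma$ with $\mathbb Z_n$. Describe the label of $v$ by $T_v$ and an auxiliary $x_v\in\mathbb Z_n$: the label is $\star$ if $T_v=0$, and $x_v$ otherwise. With $x$ uniform,

$$Z=\sum_T\ \prod_vz_v^{T_v}\ \mathbb E_x\prod_ew_e .$$

For $e=uv$ put $\eta_e=\mathbf 1[x_u=x_v]-1/n$, a real positive definite function of $x$. If $T_u=T_v=1$, then

$$w_e=\rho_e^2+(1-t_e)\eta_e=t_e\,e^{J_e/n}e^{J_e\eta_e}.$$

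Primes refer to the second labeling.

**Step 1: a cone.** Fix the values $N_v$. The variables left are $x$, $x'$ and the signs $s_v$ at nodes with $N_v=1$. Let $\mathcal K$ be the closed convex cone generated by all products, including the empty one, of these signs and of the functions $\eta_e\pm\eta'_e$. It is closed under multiplication. By (11), each of its elements has nonnegative mean over uniform $s,x,x'$.

For an edge directed from $u$ to $v$, define

$$\gamma_{uv}=w_ew'_e-t_e^{N_u}\rho_e^{N_v}.$$

If $N_v=0$, then $\gamma_{uv}=0$. We claim that $\gamma_{uv}\in\mathcal K$, and hence $w_ew'_e\in\mathcal K$, whenever $N_u,N_v\ge1$. Dropping the subscript $e$, there are three cases.

- If $N_u=N_v=1$, then
$$ww'=\frac{\rho^2+t^2}2+\frac{\rho^2-t^2}2s_us_v+\frac{1-t}4\bigl[(1+s_us_v)(\eta+\eta')+(s_u+s_v)(\eta-\eta')\bigr].$$
The constant term is at least $t\rho$.
- If $\{N_u,N_v\}=\{1,2\}$ and $s$ is the sign at the node with $N=1$, then
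$$ww'=t\rho^2+\frac{t(1-t)}2\bigl[(\eta+\eta')+s(\eta-\eta')\bigr].$$
The constant term is $t\rho^2\ge t^2\rho$.
- If $N_u=N_v=2$, then $ww'=t^2e^{2J/n}e^{J(\eta+\eta')}$. The constant term of the exponential series is at least $t^2\rho^2$.

In each case the other terms lie in $\mathcal K$, which proves the claim.

**Step 2: exposing a cluster.** We have

$$2Z^2\operatorname{Cov}(T_i,T_j)=\sum_{T,T'}s_is_j\prod_vz_v^{N_v}\ \mathbb E_{x,x'}\prod_ew_ew'_e .$$

Order the edges and expand this product as follows. Start with $C=\{i\}$. Take the first unexamined edge $e=uv$ with $u\in C$ and $v\notin C$, and split $w_ew'_e=t_e^{N_u}\rho_e^{N_v}+\gamma_{uv}$. In the branch that takes $\gamma_{uv}$, add $v$ to $C$. Continue in both branches until no such edge remains.

Consider a terminal branch, and put $O=V\setminus C$. Its nonzero terms have $N_u\ge1$ throughout $C$, because of $s_i$ and the factors $\gamma$. Each edge from $u\in C$ to $v\in O$ carries the factor $t_e^{N_u}\rho_e^{T_v}\rho_e^{T'_v}$, and the edges inside $O$ are untouched.

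The variables on $O$ thus form two independent copies of the model on $G[O]$ with prior odds

$$\tilde z_v=z_v\prod_{e\in E(\{v\},C)}\rho_e .$$

Let $\tilde Z_C$ be its partition function and $\tilde F_k$ its marginals. If $j\in O$, the branch contributes zero, since $s_j$ has mean zero. If $j\in C$, then for fixed $N$ on $C$, the product of $s_is_j$ and the factors of the edges inside $C$ lies in $\mathcal K$. Hence

$$2Z^2\operatorname{Cov}(T_i,T_j)=\sum_{C\ni i,j}\ \sum_{N\in\{1,2\}^C}c(C,N)\prod_{u\in C}z_u^{N_u}\ \tilde Z_C^{\,2}, \tag{13}$$

with coefficients $c(C,N)\ge0$ independent of $z$.

**Step 3: comparison.** Delete the edges of $E(C,O)$ one at a time using Lemma 2, always taking $u$ to be the endpoint in $C$. By (12), the majority condition holds throughout. At the end $O$ is disconnected from $C$ and has prior odds $\tilde z$. Thus $\tilde F_k\ge F_k$ for all $k\in O$.

Divide a nonzero term of (13) by $Z^2$ and apply $\partial_k\log$. For $k\in C$ the result is $N_k-2F_k$, which is nonnegative by (3). For $k\in O$ it is $2(\tilde F_k-F_k)\ge0$. This proves the GHS property. Condition (12) is preserved when $z$ decreases, so Lemma 3 completes the proof. $\square$

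Applying Theorem 1 to $Q-Q(\emptyset)$ gives the guarantee for selection.

**Corollary 1** *Under the hypotheses of Theorem 2 or Theorem 3, greedy selection with exact values of $Q$ returns a set $A$ with*

$$Q(A)-Q(\emptyset)\ge(1-1/e)\max_{|A^*|\le b}\bigl(Q(A^*)-Q(\emptyset)\bigr).$$

The algorithm uses $O(b|V|)$ evaluations of $Q$. We make no claim here about the cost of one evaluation.

## 5 Limits of the guarantee

Both examples use a path $j-i-k$ with equal couplings $J$. Submodularity of $p_i$ requires

$$\delta:=p_i(\{j,k\})-p_i(\{j\})-p_i(\{k\})+p_i(\emptyset)\le0 .$$

**Proposition 1** *For every $q\ge2$ and every $z>1$, the path with prior odds $z$ at all nodes has $\delta>0$ for all sufficiently small $J>0$.*

*Proof* An unconfirmed leaf multiplies the odds against $\star$ at $i$ by $\lambda=(t+z\rho^2)/(1+zt)$. A confirmed leaf multiplies them by $t$. Put $\xi=z\lambda^2$ and $\theta=t/\lambda$. Then $\theta<1$, because $\rho^2>t^2$. We obtain

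$$\delta=\frac1{1+\xi\theta^2}-\frac2{1+\xi\theta}+\frac1{1+\xi}=\frac{\xi(1-\theta)^2(\xi\theta-1)}{(1+\xi)(1+\xi\theta)(1+\xi\theta^2)} .$$

As $J\to0$ we have $\xi\theta\to z>1$. $\square$

So the threshold in Theorem 2 is exact. For $q\ge3$ and $1<z<q-1$, the target is strictly the most likely label, yet submodularity fails. The example in Section 1 is the case $q=3$, $z=3/2$.

**Unequal shares** Take three labels, listing $\star$ first. Give $i$, $j$ and $k$ the priors $(\frac12,\frac14,\frac14)$, $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$, and let $L=e^J$. With zero, one and two confirmed leaves, the odds against $\star$ at $i$ are

$$\frac2{L+1},\qquad\frac{L+3}{2L(L+1)},\qquad\frac1{L^2}.$$

At $L=11/10$ this gives

$$\delta=\frac{121}{221}-\frac{231}{218}+\frac{21}{41}=\frac{145}{9061\cdot218}>0 .$$

By continuity the zeros in the priors can be made positive. A majority prior alone is therefore not enough when the non-target labels have unequal shares.

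## 6 Related work

**Submodular selection in graphical models** The objective in Problem 1 is the exact-marginal form of the positive-oriented objective of Zhuang et al. (2012). The closest results are those of Lynn and Lee (2018) and Bresler et al. (2019), which are the case $q=2$ of Theorems 2 and 3. Chen and Mossel (2024) study influence maximization in bounded-degree Ising models with couplings and fields of either sign. Ma et al. (2012) prove submodularity of variance reduction in Gaussian random fields.

**Correlation inequalities** The GHS inequality is due to Griffiths et al. (1970). Ellis et al. (1976) extended it to a class of real-valued spins with even single-site laws. For the Potts model in a field, FKG inequalities appear in Biskup et al. (2000), and Griffiths-type inequalities in Grimmett (2016). These do not give the sign of a third cumulant. A preprint of Bezerra (2010) asserts the opposite sign to ours for $q\ge3$ and all nonnegative fields. That statement cannot hold as written, since the marginal $e^h/(e^h+q-1)$ of an isolated node is strictly concave for $h>\log(q-1)$.

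Several ingredients of our proofs are borrowed. Sum and difference variables for two copies go back to Ginibre (1970) and Lebowitz (1974). The plan of exposing a cluster and comparing the remaining system with the original follows random-current arguments for the Ising model (Aizenman 1982). The monotonicity of (4) is the random-cluster FKG property in a field (Biskup et al. 2000). To our knowledge, the half-coupling comparison in Lemma 1 and the expansion in Lemma 4 are new, as are Theorems 2 and 3 for $q\ge3$.

## 7 Conclusion

We extended the submodularity behind belief maximization from two labels to attractive Potts models with equally likely non-target labels, using exact marginals. When $q-1$ is a power of two, the sharp condition over all graphs and couplings is that the target have prior probability at least one half. For other $q$ we proved the sufficient condition (12).

The main open question is whether the majority condition suffices for every $q$. Lemma 1 already holds for all $q$, so only the positivity in Lemma 4 is missing from our argument. The first open case is $q=4$. It would also be useful to find conditions that allow unequal shares, since these arise once users confirm labels other than the target.
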